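\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\def\qed{ \rule{.1in}{.1in}}

\title{\LARGE \bf A Speed Limit for Locally Designed Linear Averaging Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound is derived for the number $q$ of communication rounds per sample needed to estimate the state of a discrete-time linear system across a network. It covers linear observers of every finite order in which an agent receives only the average of its neighbors' messages, and in which the gains repeat from sample to sample and depend on neither the graph nor the other agents' sensors. The observer must converge at rate $\lambda$ on complete networks with observability margin $\gamma$, and must have spectral radius at most $\mu$ on all strongly connected directed networks. If $\mu$ equals the system's spectral radius $a\ge1$, then $q\ge(2/\pi^2-o(1))\gamma^{-1}\log(a/\lambda)$ as $\gamma\to0$. For a normal system matrix, this limits improvements of the observer of Wang, Liu, Morse and Anderson to an asymptotic factor of $\pi^2/2$, and a new observer is shown to approach that factor as $\gamma$ and $\lambda$ become small. For such matrices and in the same limit, the entire trade-off between $q$ and $\mu$ is shown to be a cycloid.
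\end{abstract}

\section{Introduction}\label{intro}

The problem of estimating the state of a system $x(\tau+1)=Ax(\tau)$ from outputs $y_i=C_ix$ sensed by different agents now has several provably correct solutions. When the neighbor graph is fixed and available to the designer, linear observers can be built from it \cite{park,wm,ms}. Changing graphs can be handled with one exchange per sample if agents transmit and compare the ages of their estimates \cite{aoi}.

The observer of Wang, Liu, Morse and Anderson \cite{source}, which builds on \cite{kim} and is developed further in \cite{split}, asks less of the agents. It is linear, agent $i$'s gains are computed from $(C_i,A)$ alone, and each agent uses only the average of what its neighbors send. In return, the agents must average and project $q$ times per sample, and $q$ can be large even on a complete graph. If the sensors have an observability margin $\gamma$, defined in \S\ref{form}, then about $\gamma^{-1}\log(\|A\|_2/\lambda)$ rounds are used to guarantee a rate $\lambda$. On the other hand, whatever the graph and whatever $q$, the errors grow no faster than $\|A\|_2^\tau$.

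It is natural to try to reduce $q$ by adding memory. Chebyshev and momentum methods are standard for symmetric iterations \cite{oreshkin,sarlette}, and on complete graphs they replace $\gamma^{-1}$ with $\gamma^{-1/2}$. They can, however, be destabilized by lost packets or by lack of symmetry \cite{sarlette,goyal}. This leaves open whether some more elaborate observer could be fast on good graphs and still be as well behaved as that of \cite{source} on all others.

This paper answers that question for linear observers with the information pattern of \cite{source}, allowing states and messages of any finite dimension. For normal $A$ and small $\gamma$ and $\lambda$, the number of rounds can be divided by a factor approaching $\pi^2/2\approx4.93$, and asymptotically by no more. Larger savings force faster growth on some directed network, and the amount is determined exactly in the same limit.

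The earlier limitations known to us concern narrower classes of algorithms. The bound of \cite{ot} is for averaging with one stored number per agent. The optimality result of \cite{sarlette} is for a single recursion applied to a symmetric map, and the solvability conditions of \cite{fattore} are for particular observer structures. A tension between observability, communication and connectivity is identified in \cite{zhao} by surveying existing designs. Two of the ideas used below come from other subjects. Comparing linear recursions by means of subharmonic spectral radii goes back to Jeltsch and Nevanlinna's work on time discretizations \cite{jn}. Attaching bounded signed weights to a binomial or Poisson count, and analyzing them by complex-variable or polynomial methods, is familiar from statistical estimation \cite{moitra,wuyang}.

Some facts from potential theory are collected in \S\ref{sub}. The class of observers and the two main results are stated in \S\ref{form}, and the new observer is defined in \S\ref{obs}. In \S\ref{errors} both it and an arbitrary competitor are reduced to functions of one variable. The resulting extremal problem is solved in \S\ref{choose}.

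\subsection{Subharmonic Functions}\label{sub}

Write $\rho(\cdot)$ for spectral radius. If $\Psi(p)$ is a square matrix of polynomials, then $\log\rho(\Psi(p))$ is subharmonic on $\C$; this is Vesentini's theorem. If $u$ is subharmonic on $\C\setminus\{0\}$, then $\max_{|z|=e^\xi}u(z)$ is convex in $\xi$. If $u$ is subharmonic and bounded above on a domain contained in a strip, then its value at a point is at most the integral of its boundary upper limits against harmonic measure. Isolated singularities of continuous subharmonic or harmonic functions are removable. For these facts see \cite{ransford}. By Green's formula, two smooth subharmonic functions which agree along a smooth curve join to form a subharmonic function if the normal derivative does not jump downward across the curve.

We also need H\"ormander's theorem \cite[Theorem 4.4.2]{hormander}. If $\varphi$ is subharmonic on $\C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial g=f$ has a solution with
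\begin{equation}\label{horm}
\int_\C|g|^2e^{-\varphi}(1+|p|^2)^{-2}\le\int_\C|f|^2e^{-\varphi},
\end{equation}
both integrals being with respect to area.

\section{Problem}\label{form}

Fix $A\in\R^{n\times n}$. A {\em network} consists of any number $m>1$ of agents, output matrices $C_1,\ldots,C_m$ for which
$$x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau)$$
is jointly observable, and a strongly connected directed neighbor graph. The graph is constant unless otherwise stated. Agent $i$'s neighbor set $\mathcal N_i$ contains $i$ and has $m_i$ elements. The stochastic matrix $S$ has $ij$th entry $1/m_i$ if $j\in\mathcal N_i$ and $0$ otherwise.

Let $P_i$ be the orthogonal projection on the unobservable space $\V_i$ of $(C_i,A)$. The network has {\em margin} $\gamma\in(0,1)$ if
$$\frac1m\sum_{i=1}^m(I-P_i)\ge\gamma I .$$
Joint observability means that this holds for some $\gamma>0$. If each $C_i$ is $0$ or $I$, margin $\gamma$ means that at least a fraction $\gamma$ of the agents sense the state.

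A {\em $q$-round observer} is a rule which assigns to each output matrix $C_i$ a finite-dimensional estimator
\begin{align*}
\zeta_i(k,\tau)&=H_i(k)\xi_i(k-1,\tau)+\bar H_i(k)y_i(\tau)\\
\xi_i(k,\tau)&=F_i(k)\xi_i(k-1,\tau)+\bar F_i(k)y_i(\tau)\\
&\quad+G_i(k)\frac1{m_i}\sum_{j\in\mathcal N_i}\zeta_j(k,\tau),\quad k=1,\ldots,q,
\end{align*}
with $\xi_i(0,\tau+1)=\xi_i(q,\tau)$ and with estimate $x_i(\tau)=E_i\xi_i(0,\tau)+\bar E_iy_i(\tau)$. The messages $\zeta_i$ have a common but arbitrary dimension. The coefficient matrices may depend in any way on $(C_i,A)$ and on the design parameters below. They may not depend on the label $i$ or on the rest of the network, its size included. On a given network, let $\Psi$ be the matrix which advances the stacked state by one sample when $x=0$.

Let $0<\lambda<1\le a\le\mu$. There are two requirements.
\begin{itemize}
\item[R1.] On every complete network with margin $\gamma$, $\rho(\Psi)\le\lambda$, and the errors $e_i=x_i-x$ tend to zero from all initial states.
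\item[R2.] On every network, $\rho(\Psi)\le\mu$.
\end{itemize}
Suppose that $A$ is normal and $a=\rho(A)$. Then R2 with $\mu=a$ says that no network gives the observer a mode which grows faster than the system itself. The observer of \cite{source}, with local spectral radii at most $\lambda$, has this property. It satisfies R1 exactly when $a(1-\gamma)^q\le\lambda$, so for small $\gamma$ it needs about $L/\gamma$ rounds. Here and below
$$L=\log(a/\lambda),\qquad D=\log(\mu/a).$$
Define $\phi\in(0,\pi/2]$ and the {\em speed-up} $\kappa$ by
\begin{equation}\label{phi}
2\phi+\sin2\phi=\frac{\pi L}{L+D},\qquad
\kappa=\frac{\pi(2\phi+\sin2\phi)}{2\sin^2\phi}.
\end{equation}
If $\mu=a$, then $\phi=\pi/2$ and $\kappa=\pi^2/2$.

\begin{theorem}\label{lower}
Let $\rho(A)=a\ge1$. Every $q$-round observer satisfying R1 and R2 has
\begin{equation}\label{crude}
q\ge\frac{1-\gamma}{8\gamma}\,\frac{L^2}{L+D}.
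\end{equation}
Moreover, for each $\epsilon>0$ there is a $\gamma_0>0$, depending only on $\phi$ and $\epsilon$, such that if $\gamma\le\gamma_0$, then
\begin{equation}\label{sharp}
q\ge(1-\epsilon)\frac{L}{\kappa\gamma}.
\end{equation}
\end{theorem}

Call $S$ {\em $\beta$-mixing} if it is doubly stochastic and $\|S-\frac1m\mathbf{1}\mathbf{1}'\|_2\le\beta$. For any $\beta>0$ this includes complete graphs, as well as good regular expanders of sufficiently large fixed degree.

\begin{theorem}\label{upper}
For each $\phi\in(0,\pi/2]$ and $\epsilon>0$ there are positive numbers $\gamma_0,L_0,\beta$ and an integer $J$ with the following property. If $\|A\|_2\le a$, $\gamma\le\gamma_0$, $L\ge L_0$ and \eqref{phi} holds, then R1 and R2 are satisfied by an observer with messages in $\R^{(J+1)n}$ and
$$q\le(1+\epsilon)\frac{L}{\kappa\gamma}.$$
If the graph changes from one sample to the next, this observer's errors are still $O(\mu^\tau)$. They are $O(\lambda^\tau)$ if the sensors have margin $\gamma$ and every $S(\tau)$ is $\beta$-mixing.
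\end{theorem}

For normal $A$ both theorems apply with the same $a$. Thus if $q$ is the least feasible number of rounds, then as $\gamma\to0$ and $L\to\infty$ with $\phi$ fixed,
$$\Big(\frac{\pi L}{L+D},\ \frac{\pi^2\gamma q}{L+D}\Big)\to(2\phi+\sin2\phi,\ 1-\cos2\phi),$$
which is a cycloid. Since $\kappa L/(L+D)\to8$ as $\phi\to0$, the constant $8$ in \eqref{crude} is also the best possible.

\section{The Observer}\label{obs}

The observer which proves Theorem \ref{upper} retains the update
\begin{equation}\label{update}
x_i(\tau+1)=(A+K_iC_i)\bar x_i(\tau)-K_iy_i(\tau)
\end{equation}
of \cite{source}. Here $K_i$ is chosen so that $A+K_iC_i$ induces a nilpotent map on $\R^n/\V_i$. This is possible because the pair induced there by $(C_i,A)$ is observable. What is new is the way in which $\bar x_i(\tau)$ is obtained from $x_i(\tau)$.

Fix real numbers $c_0=1,c_1,\ldots,c_J$ and an integer $k>J$. For a polynomial $Z=\sum_jZ_j\omega^j$ in an indeterminate $\omega$, with vector or matrix coefficients, write $c[Z]=\sum_{j\le J}c_jZ_j$. A {\em stage} takes estimates $x_i$ to new estimates $x_i^+$ in $k+1$ rounds. Starting from $z_i(0)=x_i$, agent $i$ computes
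\begin{align*}
\bar z_i(l)&=\frac1{m_i}\sum_{j\in\mathcal N_i}z_j(l)\\
z_i(l+1)&=x_i+\big(P_i+\omega(I-P_i)\big)\big(\bar z_i(l)-x_i\big)
\end{align*}
until $\bar z_i(k)$ is available, and then sets
$$x_i^+=x_i+P_i\big(c[\bar z_i(k)]-x_i\big).$$
Only the coefficients of $1,\omega,\ldots,\omega^J$ need to be stored and sent. The vector $\bar x_i(\tau)$ is the result of $N$ consecutive stages starting from $x_i(\tau)$. This is a $q$-round observer with $q=N(k+1)$.

The choice $J=0$ gives the observer of \cite{source}. To see what the other coefficients do, suppose that each $C_i$ is $0$ or $I$. Once the local observers have converged, the coefficient of $\omega^j$ in the error collects the contributions which have made $j$ visits to agents sensing the state. The observer of \cite{source} discards a contribution at its first such visit. Here these contributions are kept and used to cancel those which have made none.

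\section{The Error Model}\label{errors}

Let $e$ be the stacked error, $\V=\V_1\oplus\cdots\oplus\V_m$, $P=$ block diagonal $\{P_1,\ldots,P_m\}$, $\bar S=S\otimes I_n$ and $U_\omega=P+\omega(I-P)$. Because $c_0=1$, adding a common vector to all the $x_i$ adds the same vector to all the $x_i^+$. The errors therefore obey the same stage equations as the estimates.

A stage changes $e_i$ only by a vector in $\V_i$, and \eqref{update} multiplies the error by $A+K_iC_i$. Hence $e(\tau)\in\V$ for $\tau\ge n$. On $\V$ we have $U_\omega e=e$, so a stage acts there as
$$M=P\,c\big[\bar S(U_\omega\bar S)^k\big].$$
Since $A+K_iC_i$ agrees with $A$ on $\V_i$,
\begin{equation}\label{error}
e(\tau+1)=(I_m\otimes A)M^Ne(\tau),\qquad\tau\ge n.
\end{equation}
Here $M$ depends on $\tau$ if the graph does. The $z_i$ are reloaded at each sample, so on a constant graph the nonzero eigenvalues of $\Psi$ are those of \eqref{error} on $\V$. Define
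\begin{align*}
\|c\|&=\frac1{2\pi}\int_0^{2\pi}\Big|1+2\sum_{j=1}^Jc_j\cos j\vartheta\Big|\,d\vartheta\\
f_k(p)&=\sum_{j=0}^Jc_j\binom kjp^j(1-p)^{k-j}.
\end{align*}

\begin{lemma}\label{stage}
For every graph, $M$ has norm at most $\|c\|$ with respect to the vector norm $\max_i\|e_i\|_2$. If the sensors have margin $\gamma$ and $S$ is $\beta$-mixing with $\beta\le1/2$, then
\begin{equation}\label{two}
\|M\|_2\le\max_{\gamma\le p\le1}|f_k(p)|+17\beta\sum_{j=0}^J2^j|c_j|.
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{stage}:} For any polynomial $Z$,
\begin{equation}\label{integral}
c[Z]=\frac1{2\pi}\int_0^{2\pi}Z(e^{\ii\vartheta})\Big(1+2\sum_{j=1}^Jc_j\cos j\vartheta\Big)d\vartheta .
\end{equation}
When $|\omega|=1$ the diagonal blocks of $U_\omega$ are unitary. Thus none of $P$, $\bar S$ and $U_\omega$ increases $\max_i\|e_i\|_2$, and the first claim follows.

For the second, let $\Pi=\frac1m\mathbf{1}\mathbf{1}'\otimes I_n$ and $B_\omega=\Pi U_\omega\Pi$. On the image of $\Pi$, $c[B_\omega^k]$ acts as $f_k(\frac1m\sum_i(I-P_i))$. Its norm is therefore at most the first term in \eqref{two}. By Cauchy's estimate it is now enough to show that
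\begin{equation}\label{pert}
\|\bar S(U_\omega\bar S)^k-B_\omega^k\|_2\le17\beta,\qquad|\omega|=1/2 .
\end{equation}

Write $U_\omega=I-R$, where $R=(1-\omega)(I-P)$. For every vector $s$,
$$\|U_\omega s\|_2^2=\|s\|_2^2-\tfrac34\|(I-P)s\|_2^2\le\|s\|_2^2-\tfrac13\|Rs\|_2^2 .$$
Let $\|e\|_2=1$ and $s_l=\bar S(U_\omega\bar S)^le$. Since $\|\bar S\|_2\le1$, summing gives $\sum_l\|Rs_l\|_2^2\le3$. The vectors $d_l=(I-\Pi)s_l$ satisfy
$$d_0=(\bar S-\Pi)e,\qquad d_{l+1}=(\bar S-\Pi)(d_l-Rs_l).$$
Hence $(\sum_l\|d_l\|_2^2)^{1/2}\le\beta(1+\sqrt3)/(1-\beta)\le6\beta$. Also $\Pi s_{l+1}=B_\omega\Pi s_l-\Pi Rd_l$, so
$$\Pi s_k-B_\omega^ke=-\sum_{l<k}B_\omega^{k-1-l}\Pi Rd_l .$$
The same summation applied to adjoints gives $\sum_l\|R^*(B_\omega^*)^lv\|_2^2\le3$ for each unit vector $v$ in the image of $\Pi$. By the Cauchy--Schwarz inequality, $\|\Pi s_k-B_\omega^ke\|_2\le6\sqrt3\beta$. Adding $\|d_k\|_2\le6\beta$ proves \eqref{pert}. \qed

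Thus the new observer is governed by a function of a single variable $p$. The next result shows that the same is true of every observer in the class. It also shows that directed networks constrain this function at {\em complex} values of $p$.

\begin{proposition}\label{mp}
Let $\rho(A)=a\ge1$, and suppose that a $q$-round observer satisfies R1 and R2. Then there is a subharmonic function $u$ on $\C$ such that
\begin{align}
u(p)&\le-L,\qquad p\in[\gamma,1],\label{u1}\\
u(0)&\ge0,\label{u2}\\
u(p)&\le D+q\log(|p|+|1-p|),\qquad p\in\C.\label{u3}
\end{align}
\end{proposition}

\noindent{\bf Proof of Proposition \ref{mp}:} Only agents with $C_i=0$ or $C_i=I$ will be used. Call these types $0$ and $1$, and index coefficient matrices by type. Given a list of types $\sigma_1,\ldots,\sigma_\ell$ and a complex $\ell\times\ell$ matrix $W$, let $\Psi_W$ be the one-sample transition matrix obtained by connecting estimators of these types with $W$ in place of $S$.

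Suppose a network is divided into groups, where group $i$ has type $\sigma_i$ and each of its members has a fraction $W_{ij}$ of its neighbors in group $j$. The states which are constant on groups then form an invariant subspace, so $\rho(\Psi_W)\le\rho(\Psi)$.

Let $\Psi(p)$ denote $\Psi_W$ for the list $0,1$ and the matrix $W$ with both rows equal to $[\,1-p\ \ p\,]$. Its entries are polynomials in $p$, so
$$u(p)=\log\big(\rho(\Psi(p))/a\big)$$
is subharmonic. For rational $p\in[\gamma,1)$, $\Psi(p)$ arises from a complete network with a fraction $p$ of type $1$ agents. Thus \eqref{u1} follows from R1 and the continuity of $\rho$.

To prove \eqref{u2}, note that on these networks the two group states obey
$$\xi(\tau+1)=\Psi(p)\xi(\tau)+\Theta(p)x(\tau),$$
with $\Theta(p)$ polynomial in $p$. Take $\alpha$ and $x_0\ne0$, possibly complex, with $Ax_0=\alpha x_0$ and $|\alpha|=a$. One solution is $x=\alpha^\tau x_0$, $\xi=\alpha^\tau(\alpha I-\Psi(p))^{-1}\Theta(p)x_0$. Its errors tend to zero by R1, and $|\alpha|\ge1$, so
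$$[\,E_0\ \ 0\,](\alpha I-\Psi(p))^{-1}\Theta(p)x_0=x_0 .$$
This holds for infinitely many $p$, and hence as an identity of rational functions. At $p=0$ the type $0$ state is affected by neither $x$ nor the type $1$ state. If $\alpha$ were not an eigenvalue of $\Psi(0)$, the left side would therefore vanish at $p=0$. This contradiction proves \eqref{u2}.

For \eqref{u3} we first remove the dependence of the gains on the round. Let $\hat F_\sigma$ and $\hat G_\sigma$ be the $q\times q$ block matrices with $F_\sigma(k)$ and $G_\sigma(k)$ respectively in position $(k+1,k)$, indices being taken modulo $q$, and zeros elsewhere. Let $\hat H_\sigma$ be block diagonal with blocks $H_\sigma(k)$. Let $\hat\Psi_W$ have $ij$th block $\delta_{ij}\hat F_{\sigma_i}+W_{ij}\hat G_{\sigma_i}\hat H_{\sigma_j}$. After a permutation, $\hat\Psi_W$ is block cyclic and its blocks are the $q$ factors of $\Psi_W$. Hence $\rho(\hat\Psi_W)^q=\rho(\Psi_W)$.

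Put $\nu=\mu^{1/q}$. On a complete network with two agents of each type, the difference between the two states of type $\sigma$ is propagated by the $F_\sigma(k)$. So $\rho(\hat F_\sigma)\le\nu$ by R2, and
$$T_\sigma(z)=\hat H_\sigma(zI-\hat F_\sigma)^{-1}\hat G_\sigma$$
is analytic for $|z|>\nu$ and vanishes at infinity. The matrices $T_0$ and $T_1$ are square and have the same size, say $d$. A number $z$ with $|z|>\nu$ is an eigenvalue of $\hat\Psi_W$ exactly when the block matrix $I-[W_{ij}T_{\sigma_j}(z)]$ is singular.

Now take any list $\sigma_1,\ldots,\sigma_\ell$. Form $\ell$ groups of $s$ agents of these types, and let each agent in group $j$ hear itself and all of group $j+1$, modulo $\ell$. Add one type $1$ agent who hears, and is heard by, everyone. The result is strongly connected and jointly observable, so R2 applies. As $s\to\infty$, the weights of the self-arcs and of the added agent tend to zero. The limiting transition matrix is block triangular, and one diagonal block is $\Psi_W$ with $W$ the cyclic shift. For this $W$ it follows that $\rho(\hat\Psi_W)\le\nu$. Equivalently, for $|z|>\nu$ the matrix
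$$T(z)=T_{\sigma_1}(z)T_{\sigma_2}(z)\cdots T_{\sigma_\ell}(z)$$
does not have the eigenvalue $1$.

Applying this to repetitions of the list shows that no root of unity is an eigenvalue of $T(z)$. Thus for a dense set of $\omega$ on the unit circle, $\det(I-\omega T(z))$ has no zeros in $|z|>\nu$. It equals $1$ at infinity, so by Hurwitz's theorem it has no such zeros for any $\omega$ on the unit circle. The eigenvalues of $T(z)$ vanish at infinity and never meet the unit circle, so $|\tr T(z)|\le d$. Since $\tr T(z)$ vanishes to order $\ell$ at infinity, the Schwarz lemma improves this to
$$|\tr T(z)|\le d\,(\nu/|z|)^\ell .$$

Finally let $Z=(1-p)T_0(z)+pT_1(z)$. Expanding $Z^\ell$ as a sum over lists gives
$$|\tr Z^\ell|\le d\,\big((|p|+|1-p|)\nu/|z|\big)^\ell .$$
Since $\rho(Z)=\limsup_\ell|\tr Z^\ell|^{1/\ell}$, the matrix $I-Z$ is nonsingular whenever $|z|>(|p|+|1-p|)\nu$. For the $W$ which defines $\Psi(p)$, this says that $z$ is not an eigenvalue of $\hat\Psi_W$. Hence $\rho(\Psi(p))\le\mu(|p|+|1-p|)^q$, which is \eqref{u3}. \qed

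\section{Choosing $q$}\label{choose}

For small $p$, $\log(|p|+|1-p|)$ is close to $|p|-\re p$. If $p=w^2$ and $w=X+\ii Y$, the latter is $2Y^2$. This suggests looking for the largest subharmonic function which lies below a constant plus $2Y^2$ and below a negative constant on two real half-lines. That function will be written down explicitly, and then used to prove both theorems. Its formula comes from the classical hodograph method, in which the gradient serves as the independent variable.

\subsection{The Extremal Function}

Fix $\phi\in(0,\pi/2]$ and put
$$h=\frac\pi{2\sin\phi},\qquad\eta=2h^2-\kappa .$$
By \eqref{phi}, $\eta/\kappa=D/L$. Let $\Sigma=\{X\in\R:|X|\ge1\}$.

\begin{lemma}\label{ext}
There is a continuous subharmonic function $v$ on $\C$, even in $X$ and in $Y$, such that
$$v(0)=0,\qquad v=-\kappa\ \text{on }\Sigma,\qquad v\le\eta+2Y^2 .$$
If $\phi<\pi/2$, then $v$ is bounded and harmonic on a domain $\mathcal D\subset\{|Y|<h\}$ containing $0$. The boundary of $\mathcal D$ consists of $\Sigma$ and two curves on which $v=\eta+2Y^2$ and $|Y|\ge h\cos\phi$. If $\phi=\pi/2$, then $v=2Y^2$ near each nonzero point of the imaginary axis.
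\end{lemma}

\noindent{\bf Proof of Lemma \ref{ext}:} For $t$ in the open first quadrant define, using principal branches,
$$s=\sqrt{t^2+\cos^2\phi},\quad\chi=\frac1{\sin\phi}\arctan\frac{\sin\phi}s,\quad w=t\chi .$$
As $t$ runs over the positive reals, $w$ increases from $0$ to $1$. For $t=\ii\sigma$ there are three cases.
\begin{itemize}
\item If $0<\sigma<\cos\phi$, then $\chi$ is real and increases to $h$. So $w$ climbs the imaginary axis from $0$ to $\ii h\cos\phi$.
\item If $\cos\phi<\sigma<1$, then
$$\chi=h-\frac{\ii}{\sin\phi}\artanh\frac{|s|}{\sin\phi}.$$
So $w$ traces a smooth curve $\Gamma$ on which $Y=h\sigma$ and $X$ increases from $0$ to $\infty$.
\item If $\sigma>1$, then
$$\chi=-\frac{\ii}{\sin\phi}\artanh\frac{\sin\phi}{|s|}.$$
So $w$ is real and decreases from $\infty$ to $1$.
\end{itemize}
Moreover $w\to1$ as $t\to\infty$, and $w=-\log(t-\ii)/(2\sin\phi)+O(1)$ near $t=\ii$. The argument principle, with a small indentation at $t=\ii$, now shows that $w$ maps the quadrant conformally onto the part $\Omega$ of the first quadrant below $\Gamma$.

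On $\Omega$ define the harmonic function
$$v=-\kappa+2h\re\big(s+(1-t^2)\chi\big).$$
It is bounded, because the logarithmic singularity at $t=\ii$ has a bounded real part. It tends to $-\kappa$ as $t\to\infty$. At $t=0$ it equals $-\kappa+2h(\cos\phi+\phi/\sin\phi)=0$. By the formulas above, $v=-\kappa$ on $[1,\infty)$, while on $\Gamma$
$$v=-\kappa+2h^2(1+\sigma^2)=\eta+2Y^2 .$$
Since $d\chi/dt=-t/(s(1+t^2))$, the derivative of $s+(1-t^2)\chi$ with respect to $t$ is $-2t\,dw/dt$. Consequently
\begin{equation}\label{grad}
v_X=-4h\re t,\qquad v_Y=4h\im t .
\end{equation}

Set $v=\eta+2Y^2$ in the rest of the first quadrant, and extend $v$ evenly across both axes. By \eqref{grad}, the normal derivative vanishes on $(0,1)$ and on $(0,\ii h\cos\phi)$, so the extension is harmonic across these segments. On $\Gamma$ the gradient is $(0,4Y)$ from both sides. On the upper side of $(1,\infty)$ we have $v_Y>0$, so the normal derivative jumps upward there. The finitely many remaining points are removable. Thus $v$ is subharmonic.

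On $(0,\ii h\cos\phi)$ we have $v_Y=4h\sigma\ge4Y$. Since $v=\eta+2Y^2$ at the top of this segment, $v\le\eta+2Y^2$ along it. Every point of $\Omega$ is reached by moving to the right from this segment or from $\Gamma$, and $v_X<0$ in $\Omega$. Hence $v\le\eta+2Y^2$ everywhere.

If $\phi<\pi/2$, take $\mathcal D$ to be the region between the two curves formed by $\Gamma$ and its reflections, with $\Sigma$ removed. If $\phi=\pi/2$, then $\eta=0$ and the closure of $\Omega$ meets the imaginary axis only at $0$. \qed

\subsection{Necessity}

\noindent{\bf Proof of Theorem \ref{lower}:} Let $u$ be as in Proposition \ref{mp}. For $\xi\ge0$, let $\bar u(\xi)$ be the maximum of $u$ on the ellipse
$$p=\frac{1+\gamma}2-\frac{1-\gamma}4\Big(z+\frac1z\Big),\qquad|z|=e^\xi,$$
whose foci are $\gamma$ and $1$. On this ellipse
$$|p|+|1-p|\le\gamma+(1-\gamma)\cosh\xi\le e^{\xi^2/2},$$
so $\bar u(\xi)\le D+q\xi^2/2$. The origin lies on the ellipse with $\cosh\xi_0=(1+\gamma)/(1-\gamma)$, and $\xi_0^2\le4\gamma/(1-\gamma)$. Since $\bar u$ is convex, $\bar u(0)\le-L$ and $\bar u(\xi_0)\ge0$, we have
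$$L(\xi/\xi_0-1)\le D+q\xi^2/2$$
for $\xi\ge\xi_0$. This is trivially true for $\xi<\xi_0$ as well. Setting $\xi=L/(q\xi_0)$ gives $L^2\le2q\xi_0^2(L+D)$, which implies \eqref{crude}.

For \eqref{sharp}, suppose first that $\phi<\pi/2$. Put $\theta=\arcsin\sqrt\gamma$ and $r=\kappa q\theta^2/L$. Since $\theta^2/\gamma\to1$, it suffices to show that $r\ge1-o(1)$ as $\gamma\to0$, and we may assume $r<1$. Consider the subharmonic function
$$\tilde u(w)=\frac\kappa L\,u\big(\sin^2(\theta w)\big).$$
Because $|\sin\theta w|^2+|\cos\theta w|^2=\cosh2\theta Y\le e^{2\theta^2Y^2}$, \eqref{u3} gives $\tilde u\le\eta+2rY^2$. By \eqref{u1}, $\tilde u\le-\kappa$ on the part of $\Sigma$ where $|X|\le\pi/(2\theta)$.

The function $\tilde u-v$ is subharmonic and bounded above on $\mathcal D$, and it is nonnegative at $0$. On the two boundary curves it is at most $-2(1-r)h^2\cos^2\phi$. On $\Sigma$ it is at most $0$ where $|X|\le\pi/(2\theta)$, and at most $\eta+\kappa=2h^2$ elsewhere. Let $\varpi_0>0$ be the harmonic measure at $0$ of the two curves, and let $\varpi(\theta)$ be that of $\{X\in\Sigma:|X|>\pi/(2\theta)\}$. Then
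$$(1-r)\,\varpi_0\cos^2\phi\le\varpi(\theta).$$
The domain $\mathcal D$ depends only on $\phi$, and $\varpi(\theta)\to0$ as $\theta\to0$. This proves \eqref{sharp} for $\phi<\pi/2$.

If $\phi=\pi/2$, note that R2 remains true when $\mu$ is increased. The bound just proved therefore applies with every smaller angle, and \eqref{sharp} follows because $\kappa$ is continuous in $\phi$. \qed

\subsection{Sufficiency}

The same function $v$ supplies the weights $c_j$.

\begin{lemma}\label{weights}
For each $\phi\in(0,\pi/2]$ and $\epsilon>0$ there are a number $\Lambda>0$ and real numbers $c_0=1,c_1,\ldots,c_J$ such that $\|c\|\le e^{(\eta+\epsilon)\Lambda}$ and
\begin{equation}\label{poisson}
\sup_{\xi\ge(1+\epsilon)\Lambda}\Big|e^{-\xi}\sum_{j=0}^Jc_j\frac{\xi^j}{j!}\Big|<e^{-\kappa\Lambda}.
\end{equation}
If $\phi=\pi/2$, they can be chosen so that $\sum_{j\ge1}|c_j|\le1/4$, in which case $\|c\|=1$.
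\end{lemma}

\noindent{\bf Proof of Lemma \ref{weights}:} Choose $\delta\in(0,1)$ with $(1+\delta)^2(1+2\delta)\le1+\epsilon$. We first construct a continuous subharmonic function $V$, symmetric about the real axis and harmonic near $0$, with $V(0)=0$ and
\begin{align}
V(p)&\le\eta+|p|,&&p\in\C,\label{V1}\\
V(p)&\le p-\kappa,&&p\ge(1+\delta)^2.\label{V2}
\end{align}
If $\phi<\pi/2$, then $V(p)=v(\sqrt p)+\re p$ will do.

If $\phi=\pi/2$, first replace $v$ by the function equal to $v(|X|-\delta+\ii Y)$ for $|X|\ge\delta$ and to $2Y^2$ for $|X|\le\delta$. By the last statement of Lemma \ref{ext}, this is subharmonic away from the two removable points $\pm\delta$. With this replacement, $v(\sqrt p)+\re p=|p|$ for $|p|\le\delta^2$. Obtain $V$ by subtracting $r_0=\delta^2/2$ from $v(\sqrt p)+\re p$ and then resetting the result to zero on $|p|\le r_0$. This $V$ has the stated properties, and in addition
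\begin{equation}\label{V3}
V(p)\le\max\{|p|-r_0,\,0\}.
\end{equation}

Near $0$ write $V=\re\psi$, with $\psi$ analytic and $\psi(0)=0$. Let $b$ be a smooth function, compactly supported in this neighborhood and equal to $1$ near $0$. For $\Lambda\ge1$, use \eqref{horm} with $\varphi=2\Lambda V$ to solve $\bar\partial g_1=p^{-1}e^{\Lambda\psi}\bar\partial b$. The right side of \eqref{horm} does not depend on $\Lambda$. Thus $g=be^{\Lambda\psi}-pg_1$ is entire, $g(0)=1$, and
$$\int_\C|g|^2e^{-2\Lambda V}(1+|p|^2)^{-3}\le C .$$
Here and below $C$ denotes constants which depend only on $\phi$ and $\delta$. By the mean value inequality, for $0<r\le1$,
\begin{equation}\label{point}
|g(p)|\le\frac Cr(1+|p|)^3\exp\Big(\Lambda\max_{|z-p|\le r}V(z)\Big).
\end{equation}
Replacing $g(p)$ by $(g(p)+\overline{g(\bar p)})/2$ preserves \eqref{point}. We may therefore define real numbers $c_j$, with $c_0=1$, by
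$$g(p)=\sum_{j\ge0}c_j\frac{\xi^j}{j!},\qquad\xi=(1+2\delta)\Lambda p .$$

There is an $r$, independent of $\Lambda$, for which the maximum in \eqref{point} is at most $(1+\delta)p-\kappa$ for all real $p\ge(1+\delta)^2$. For large $p$ this follows from \eqref{V1}. On the remaining compact interval it follows from \eqref{V2} and continuity. Hence for $\xi\ge(1+\epsilon)\Lambda$ and $\Lambda$ large,
\begin{equation}\label{half}
|e^{-\xi}g(p)|\le C(1+p)^3e^{-\delta\Lambda p}e^{-\kappa\Lambda}\le\tfrac12e^{-\kappa\Lambda}.
\end{equation}

Next apply Cauchy's estimate on $|p|=j/\Lambda$, using \eqref{point} with $r=1/\Lambda$. Since $j!\le e\sqrt j\,(j/e)^j$, \eqref{V1} gives
\begin{equation}\label{coef}
|c_j|\le C\Lambda j^4(1+2\delta)^{-j}e^{\eta\Lambda},\qquad j\ge1 .
\end{equation}
So $1+2\sum_{j\ge1}|c_j|\le e^{(\eta+\epsilon)\Lambda}$ for $\Lambda$ large.

Suppose that $\phi=\pi/2$. For $j\ge r_0\Lambda$, \eqref{V3} allows $e^{\eta\Lambda}$ in \eqref{coef} to be replaced by $e^{-r_0\Lambda}$. For $1\le j<r_0\Lambda$, use instead the circle $|p|=r_0/(1+2\delta)$, on which $|g|\le C$ by \eqref{V3} and \eqref{point}. This gives $|c_j|\le Cj!/(r_0\Lambda)^j$. These bounds decrease with $j$ in this range, so their sum is at most $3C/(r_0\Lambda)$. Therefore $\sum_{j\ge1}|c_j|\to0$ as $\Lambda\to\infty$. Once this sum is at most $1/4$, the weight in \eqref{integral} is positive and has mean $1$.

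Finally fix a sufficiently large $\Lambda$ and discard the $c_j$ with $j>J$. This changes $e^{-\xi}g(p)$ by at most $\sup_{j>J}|c_j|$, which tends to zero by \eqref{coef}. Thus \eqref{poisson} follows from \eqref{half} for $J$ large. \qed

\noindent{\bf Proof of Theorem \ref{upper}:} If $\phi=\pi/2$, put $\phi_1=\phi$. Otherwise take $\phi_1\in(\phi,\pi/2)$ close to $\phi$. Let $\kappa_1$ and $\eta_1$ be the corresponding constants. The ratio $\eta/\kappa$ is strictly decreasing in $\phi$. Hence $\phi_1$ and $\epsilon_1>0$ can be chosen so that $(1+\epsilon_1)^3/\kappa_1\le(1+\epsilon)/\kappa$ and, when $\phi<\pi/2$,
\begin{equation}\label{slack}
(1+\epsilon_1)\frac{\eta_1+\epsilon_1}{\kappa_1}\le\frac\eta\kappa=\frac DL .
\end{equation}
Take $\Lambda$ and the $c_j$ from Lemma \ref{weights} applied to $\phi_1$ and $\epsilon_1$, and set
$$k=\Big\lceil\frac{(1+\epsilon_1)\Lambda}\gamma\Big\rceil,\qquad N=\Big\lceil\frac L{\kappa_1\Lambda}\Big\rceil .$$

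For fixed $j$, the difference between $\binom kjp^j(1-p)^{k-j}$ and $e^{-kp}(kp)^j/j!$ tends to zero uniformly on $[0,1]$ as $k\to\infty$. Indeed this is the Poisson limit where $kp$ is bounded, and both terms are at most $(kp)^je^{-kp/2}$ when $k\ge2j$. So by \eqref{poisson} and \eqref{two} there are $\gamma_0$ and $\beta$, depending only on $\phi$ and $\epsilon$, such that
$$\|M\|_2\le e^{-\kappa_1\Lambda}$$
whenever the margin is $\gamma\le\gamma_0$ and $S$ is $\beta$-mixing. The matrix in \eqref{error} then has two-norm at most $ae^{-\kappa_1\Lambda N}\le\lambda$. This proves R1 and the $O(\lambda^\tau)$ claim.

Let $L_0=\kappa_1\Lambda/\epsilon_1$, so that $N\le(1+\epsilon_1)L/(\kappa_1\Lambda)$. Then $N\log\|c\|\le D$. This follows from \eqref{slack} if $\phi<\pi/2$, and from $\|c\|=1$ if $\phi=\pi/2$. By Lemma \ref{stage}, on every graph the matrix in \eqref{error} multiplies $\max_i\|e_i\|_2$ by at most $a\|c\|^N\le\mu$. This proves R2 and the $O(\mu^\tau)$ claim.

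Decrease $\gamma_0$ if necessary so that $k>J$ and $k+1\le(1+\epsilon_1)^2\Lambda/\gamma$. Then $q=N(k+1)\le(1+\epsilon)L/(\kappa\gamma)$. \qed

When $\phi=\pi/2$, the new observer also keeps the main property of the original one: on any given network, enough stages give any desired rate. To see why, note that the weight in \eqref{integral} is at least $1/2$. Thus on $\V$ we have $M=\frac12(P\bar S)^{k+1}+\frac12M_1$, where neither $P\bar S$ nor $M_1$ increases $\max_i\|e_i\|_2$. The restriction of $P\bar S$ to $\V$ has spectral radius less than $1$ \cite[Proposition 1]{source}. For $N$ large, $M^N$ is therefore an average of maps of norm at most $1$, one of which has norm less than $1$. Hence the powers of $M$ tend to zero on $\V$.

\section{Concluding Remarks}

Among linear observers with its information pattern and its growth bound on directed networks, the observer of \cite{source} uses the right order of communication. For normal $A$ and small $\gamma$ and $\lambda$, the room left for improvement tends to exactly $\pi^2/2$. The lower bound uses only constant graphs, so it applies equally when changing graphs are allowed. It does use networks of unbounded size, and it does not cover nonlinear observers, gains which vary from sample to sample, or gains which depend on an agent's number of neighbors. The constants $J$, $L_0$, $\gamma_0$ and $\beta$ in Theorem \ref{upper} have not been estimated. It would be useful to know how much of the factor $\pi^2/2$ is available when $J$ is small.

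\end{document}
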